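\documentclass[11pt,a4paper]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=2.7cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem*{main}{Main Lemma}
\newtheorem{assum}{Assumption}
\DeclareMathOperator*{\argmin}{arg\,min}
\DeclareMathOperator*{\argmax}{arg\,max}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}

\title{\bf Asymptotic normality in a censored single-index density model: a short proof and a correction}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Bouaziz and Lopez estimate the index in a single-index model for the conditional density of a censored response. They maximize a kernel likelihood with Kaplan--Meier weights, a data-driven bandwidth and a data-driven truncation bound. We give a short derivation of the asymptotic expansion of this estimator from the inequalities of Bernstein and Doob, Fourier inversion, and the $n^{-1/2}$ rate of the Kaplan--Meier estimator. The expansion contains a boundary term missing from the original theorem. An example shows that this term changes the limiting variance, so the theorem is false as printed. When the edge of the trimming indicator is smoothed over a vanishing width, the term disappears, and we obtain the announced representation, with its sign corrected, and exactly the announced limit law.
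\end{abstract}

\noindent Keywords: asymptotic normality; censoring; pseudo-likelihood; single-index model; trimming.

\section{Introduction}

In the model of Cox (1972), the law of a lifetime depends on the covariates through one linear combination. A single-index model keeps this feature and leaves the form of the dependence free. Delecroix, H\"ardle and Hristache (2003) estimated the index from uncensored data by maximizing a kernel likelihood. Bouaziz and Lopez (2010), cited below as BL with the statements and numbering of the 2008 arXiv version, adapted the method to censored responses. Their main result, Theorem~3, asserts that the estimator has the i.i.d.\ representation and the normal limit it would have if the family of conditional densities were known.

Strzalkowska-Kominiak and Cao (2013) and Lopez, Patilea and Van Keilegom (2013) study other single-index estimators under censoring, but we know of no second proof of this theorem. The argument of BL uses a uniform i.i.d.\ representation of Kaplan--Meier integrals, counting process martingales, Talagrand's inequality and the bounds of Einmahl and Mason (2005). It also has to place the estimated gradient in a Donsker class of smooth functions.

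Three observations make these tools unnecessary. First, the score is centred given the indices, the observed times and the censoring indicators. The Kaplan--Meier weights are constants under this conditioning, so they never have to be expanded. Second, every remainder is negligible by a power of $n$, so Bernstein's inequality and a union bound give enough uniformity. Third, the only quadratic term has a convolution kernel, and Fourier inversion factors it into linear terms to which the same bound applies.

The individual devices are known. Splitting a kernel score into linear and quadratic parts is standard (Newey and McFadden, 1994, Section~8). The centring of single-index gradients appears in Klein and Spady (1993), who also use smooth trimming, and in Proposition~5 of BL. Xu et al.\ (2026) condition on the indices in an uncensored model. Fourier factorization of $V$-statistics is used, for instance, by Shen, Han and Witten (2020).

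The theorem of BL cannot be proved word for word. Their kernel estimator is inconsistent at the ends of the truncation interval, contrary to their Proposition~6. Together with the jumps of the trimming indicator, this produces an extra term of order $n^{-1/2}$. One argument below treats both their estimator, for which we identify this term, and the version with a smoothed trimming edge, for which we obtain their full conclusion. We keep their censoring model, their range of bandwidths and both adaptive choices. Some regularity conditions have to be added to their list, and we point out each of them.

Section~\ref{model} defines the estimator and Section~\ref{results} derives its expansion from a Main Lemma. Section~\ref{example} gives the counterexample. The Main Lemma is proved in Section~\ref{proof}, and the elementary estimates it uses are proved in Section~\ref{appendix}.

\section{Censored regression model and estimation procedure}\label{model}

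\subsection{Notation and general setting}

Let $(X_i,Y_i,C_i)$, $i\le n$, be independent copies of $(X,Y,C)$, with $X$ in a compact set $\mathcal X\subset\mathbb R^d$. One observes $X_i$, $Z_i=Y_i\wedge C_i$ and $\delta_i=\one_{Y_i\le C_i}$. The model states that the conditional density of $Y$ given $X$ depends only on $U=\theta_0^\top X$, where $\theta_0$ is interior to a compact set $\Theta\subset\{1\}\times\mathbb R^{d-1}$. The symbol $\nabla$ denotes differentiation in the free coordinates of $\theta$, with $x$ fixed. In formulas for gradients, vectors are identified with their last $d-1$ coordinates.

The truncation sets are intervals $A_\tau=[\tau_-,\tau]$, $\tau\in[\tau_1,\tau_0]$, where $\tau_-<\tau_1$ and $P(Z>\tau_0)>0$. (BL leave the shape of these compact sets unspecified.) Let $g_\theta$ be the density of $\theta^\top X$ and $p_\theta$ that of $(\theta^\top X,Y)$, and put $g=g_{\theta_0}$, $p=p_{\theta_0}$. For $w=(x,y)$, define
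\[
q_1(w)=p_\theta(\theta^\top x,y),\qquad q_0(w)=\int_{A_\tau}p_\theta(\theta^\top x,z)\,dz,\qquad f=f^\tau_\theta=q_1/q_0 .
\]
Thus $f$ is the density of $Y$ given the index and given $Y\in A_\tau$. We also write
\[
u=\theta_0^\top x,\qquad m(u)=E[X\mid U=u],\qquad \xi=x-m(u),\qquad s=\nabla\log f\,|_{\theta=\theta_0}.
\]
For a second point $\tilde w=(\tilde x,\tilde y)$, the symbols $\tilde u$ and $\tilde\xi$ have the same meaning.

\subsection{Estimation procedure}

Let $G$ be the distribution function of $C$ and $\hat G$ its Kaplan--Meier estimator. Put
\[
W_{in}=n^{-1}[1-\hat G(Z_i-)]^{-1},\qquad W_i^*=n^{-1}[1-G(Z_i-)]^{-1}.
\]
Let $F$ be the law of $(X,Y)$. Let $\hat F$ (Stute, 1993) and $\tilde F$ give to $(X_i,Z_i)$ the masses $\delta_iW_{in}$ and $\delta_iW_i^*$, respectively. \emph{All three measures are restricted to $\mathcal X\times A_\tau$.} We write $F\phi=\int\phi\,dF$, $\|\phi\|_2^2=F|\phi|^2$ and
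\[
\nu=\hat F-F .
\]
For a kernel $K$, put $K_h=h^{-1}K(\cdot/h)$, and let $K_h'$ be the derivative of $K_h$. For $j=0,1$, define
\[
k_j(w,\tilde w)=K_h\big(\theta^\top(x-\tilde x)\big)K_h(y-\tilde y)^j,\qquad
\hat q_j(w)=\hat Fk_j(w,\cdot),\qquad \bar q_j(w)=Fk_j(w,\cdot).
\]
The density estimator of BL is $\hat f=\hat q_1/\hat q_0$. Their criterion, for a trimming function $J(x)$, is
\[
L_n(\theta;h,\tau,J)=\hat F(J\log\hat f).
\]
We also use $\bar f=\bar q_1/\bar q_0$ and $\bar s=\nabla\log\bar f\,|_{\theta=\theta_0}$.

\begin{assum}\label{kernel}
The kernel $K$ is twice differentiable and supported in $[-1/2,1/2]$, and $K''$ has bounded variation. Moreover $\int K=1$ and $\int t^jK(t)\,dt=0$ for $j=1,2,3$. The primitive $\Phi(t)=\int_{-\infty}^tK$ satisfies $\Phi(t)>0$ and $\Phi(-t)<1$ for $t\ge0$. All bandwidths lie in $[an^{-\alpha},bn^{-\alpha}]$, where $0<a<b$ and $1/8<\alpha<1/6$.
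\end{assum}

The condition on $\Phi$ is not in BL. It keeps
\[
\kappa(y)=\int_{A_\tau}K_h(y-z)\,dz=\Phi\Big(\frac{y-\tau_-}h\Big)-\Phi\Big(\frac{y-\tau}h\Big)
\]
bounded away from zero on $A_\tau$ for small $h$. Since $\hat f$ estimates $\kappa f$, this is what makes $\log\hat f$ meaningful. With $\eps=(\log n/n)^{1/2}$, the range of $\alpha$ gives
\begin{equation}\label{rates}
h^4=o(n^{-1/2}),\qquad \eps h^{-3}\to0,\qquad \eps^2h^{-3}=o(n^{-1/2}).
\end{equation}
All order symbols below are uniform in $h$, $\tau$ and the other free arguments.

\subsection{The trimming function $J$}

The ideal trimming is $J_0(x)=\one_I(u)$, where $I=\{g>c\}$ and $c>0$. It is estimated in two steps, as in Delecroix, Hristache and Patilea (2006) and BL. A set $B$ is given on which $g_\theta(\theta^\top x)>c$ for all $\theta\in\Theta$. Put $J_B=\one_B$. For a deterministic bandwidth $h_0$ and any $\tau$, possibly random, let
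\[
\theta_n=\argmax_{\theta\in\Theta}L_n(\theta;h_0,\tau,J_B),\qquad
\hat g(v)=\frac1n\sum_{i=1}^nK_{h_0}(v-\theta_n^\top X_i),
\]
and define
\begin{equation}\label{trim}
\hat J(x)=\int_0^1\one\{\hat g(\theta_n^\top x+\eta_nt)>c\}\,dt .
\end{equation}
We consider two cases. \emph{Sharp trimming}, $\eta_n=0$, is the indicator trimming of BL. \emph{Smoothed trimming} is $\eta_n=n^{-\beta}$, for any $0<\beta<\alpha$. Both estimate the same $J_0$.

\subsection{Adaptive choice of the bandwidth and of $\tau$}

BL select the bandwidth in a finite set $\mathcal H_n$ by
\begin{equation}\label{cv}
\hat h^\tau(\theta)=\argmin_{h\in\mathcal H_n}\hat F\Big(\int_{A_\tau}\hat f(x,z)^2dz-2\hat f\Big).
\end{equation}
They take for $\hat\tau$ the minimizer of a uniformly consistent estimate of a risk function, whose own minimizer is $\tau^*$. Given neighbourhoods $\Theta_n$, which may be random, the final estimator is
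\[
\hat\theta=\argmax_{\theta\in\Theta_n}L_n\big(\theta;\hat h^{\hat\tau}(\theta),\hat\tau,\hat J\big).
\]
We use only the following properties of these choices.

\begin{assum}\label{tuning}
\textup{(i)} $\hat\tau\to\tau^*$ in probability.
\textup{(ii)} The diameter of $\Theta_n$ is $o_P(1)$, and with probability tending to one $\Theta_n$ contains the ball of radius $n^{-1/2}\log n$ about $\theta_0$.
\textup{(iii)} With probability tending to one, $\hat h^{\hat\tau}(\theta)$ takes a single value $\hat h$ on $\Theta_n$.
\end{assum}

Part (i) holds as soon as the minimum at $\tau^*$ is well separated. Part (ii) holds for the ball of radius $h_0$ about $\theta_n$, by (\ref{pilot}) below.

Part (iii) holds whenever (\ref{cv}) is well defined throughout a connected $\Theta_n$. Indeed, if finitely many continuous functions have a unique smallest member at each point of a connected set, it is the same member everywhere. The argument of BL needs such a condition too, since the additive constant in their Main Lemma depends on $h$. Proposition~\ref{band} proves (iii) when the sum in (\ref{cv}) is restricted to $X_i\in B$, and (iii) is trivial if the bandwidth is selected once, at $\theta_n$. For the unrestricted sum, whose denominators may vanish, it remains an assumption.

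\section{Asymptotic results}\label{results}

\subsection{Consistency}

Put $V_\tau(J)=F(Jss^\top)$ and $V_\tau=V_\tau(J_0)$.

\begin{assum}\label{censor}
$Y$ and $C$ are independent, $P(Y=C)=0$, and $P(Y\le C\mid X,Y)=P(Y\le C\mid Y)$.
\end{assum}

\begin{assum}\label{ident}
For every $\tau$, the function $\theta\mapsto F(J_B\log f^\tau_\theta)$ is maximal only at $\theta_0$, and $V_\tau(J_B)$ and $V_\tau$ are nonsingular.
\end{assum}

\begin{assum}\label{smooth}
The function $g_\theta(v)$ is continuous on $\Theta\times\mathbb R$. On the set where it exceeds $c/2$, it is $C^2$, and for $y\in A_{\tau_0}$ the density $p_\theta(v,y)$ is positive and has continuous partial derivatives up to total order five, at most two of them in $\theta$. Finally, $g'\ne0$ wherever $g=c$.
\end{assum}

Assumption~\ref{censor} and the first half of Assumption~\ref{ident} are Assumptions 2, 4 and 5 of BL. Assumption~\ref{smooth} replaces their Assumptions 3, 6 and 7. It asks for more than they state, but their proof also uses a lower bound on $f$, an inverse of $V_\tau$, and a bias $O(h^4)$ for the kernel estimator and its gradient. The conditions on $V_\tau(J_B)$ and $g'$ are ours. They serve to control the estimated trimming, a step that BL refer to the literature. The second holds for almost every level $c$, and makes $I$ a finite union of intervals.

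\begin{theorem}\label{consistency}
Under Assumptions \ref{kernel} and \ref{censor}--\ref{smooth}, $\theta_n\to\theta_0$ in probability.
\end{theorem}

\begin{proof}
By Lemmas~\ref{dev} and \ref{ker}(c), uniformly in $\theta$ and $\tau$,
\[
L_n(\theta;h_0,\tau,J_B)=\hat F(J_B\log\kappa)+F(J_B\log f^\tau_\theta)+o_P(1).
\]
The first term is free of $\theta$. The second is continuous on the compact set of pairs $(\theta,\tau)$, and for each $\tau$ it is maximal only at $\theta_0$.
\end{proof}

\subsection{Asymptotic normality}

Define
\[
W_{n,\tau}=n^{1/2}\tilde F(J_0s)=\frac1{\sqrt n}\sum_{i=1}^n\frac{\delta_iJ_0(X_i)s(X_i,Z_i)\one_{Z_i\in A_\tau}}{1-G(Z_i-)},
\qquad \Delta_\tau=F\Big(\frac{J_0ss^\top}{1-G(y-)}\Big).
\]
These are the $W_{n,\tau}$ and $\Delta_\tau(f_1)$ of BL. Their definition adds a martingale integral, but its integrand is a multiple of $F(J_0s\one_{y>t})$, which is zero by Lemma~\ref{grad}.

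To describe the boundary term, put $\chi(u)=\int_0^1\one_I(u+\eta_nt)\,dt$ and
\[
\lambda(v)=-\int\chi(u)K_h'(u-v)\,du,\qquad
\rho(y)=\int_{A_\tau}\frac{K_h(z-y)}{\kappa(z)}\,dz-1,\qquad
\zeta(w)=\xi\,\lambda(u)\rho(y).
\]
Let $Q_n=n^{1/2}\hat F\zeta$, evaluated at $(\hat h,\hat\tau)$.

\begin{theorem}\label{normal}
Under Assumptions \ref{kernel}--\ref{smooth}, for sharp or smoothed trimming,
\begin{equation}\label{expansion}
n^{1/2}(\hat\theta-\theta_0)=V_{\tau^*}^{-1}(W_{n,\tau^*}+Q_n)+o_P(1+|Q_n|).
\end{equation}
For smoothed trimming $Q_n=o_P(1)$, and therefore
\begin{equation}\label{BL}
\begin{gathered}
\hat\theta-\theta_0=n^{-1/2}V_{\tau^*}^{-1}W_{n,\tau^*}+o_P(n^{-1/2}),\\
n^{1/2}(\hat\theta-\theta_0)\Longrightarrow\mathcal N\big(0,V_{\tau^*}^{-1}\Delta_{\tau^*}V_{\tau^*}^{-1}\big).
\end{gathered}
\end{equation}
\end{theorem}

Statement (\ref{BL}) is the conclusion of Theorem~3 of BL. They print a minus sign in the representation, but maximizing the quadratic form in their Lemma~2 gives the sign above.

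The theorem follows from a lemma on deterministic trimming functions. For fixed $M$, let $\mathcal J_n(M)$ consist of the functions
\[
J(x)=\int_0^1\one_{I'}(\vartheta^\top x+\eta_nt)\,dt,
\]
where $|\vartheta-\theta_0|\le Mh_0^2$ and $I'$ is obtained by moving each endpoint of $I$ by at most $Mh_0^2$. One member is $J_n(x)=\chi(u)$. Since $X$ and $g$ are bounded,
\begin{equation}\label{close}
E|J-J_n|(X)=O(h^2)\quad\text{on }\mathcal J_n(M),\qquad E|J_n-J_0|(X)=O(\eta_n).
\end{equation}

\begin{main}
Let $S_n(J)=\nabla L_n(\theta_0;h,\tau,J)$. Under Assumptions \ref{kernel}, \ref{censor} and \ref{smooth}:
\begin{enumerate}
\item[\textup{(a)}] $\nabla^2L_n(\theta;h,\tau,J)=-V_\tau(J)+o_P(1)$, uniformly over $J\in\{J_B\}\cup\mathcal J_n(M)$ and over $\theta$ in any balls shrinking to $\theta_0$;
\item[\textup{(b)}] $S_n(J_B)=O_P(h^2)$;
\item[\textup{(c)}] $S_n(J)=\hat F(J_0s+\zeta)+o_P(n^{-1/2})$, uniformly over $J\in\mathcal J_n(M)$.
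\end{enumerate}
\end{main}

\begin{proof}[Proof of Theorem~\ref{normal}]
By (a) and Taylor's formula, a consistent $\check\theta$ with $L_n(\check\theta)\ge L_n(\theta_0)$ satisfies
\begin{equation}\label{taylor}
|\check\theta-\theta_0|=O_P(|S_n(J)|).
\end{equation}

\textbf{Step 1: the estimated trimming.} Theorem~\ref{consistency}, (b) and (\ref{taylor}) give
\begin{equation}\label{pilot}
\theta_n-\theta_0=O_P(h_0^2).
\end{equation}
By Lemma~\ref{dev}, the function $\hat g-K_{h_0}*g_{\theta_n}$ is $O_P(\eps h_0^{-1/2})=o_P(h_0^2)$, and its derivative is $O_P(\eps h_0^{-3/2})=o_P(1)$. Hence $\hat g\to g$ uniformly. Near the endpoints of $I$ we also have $\hat g-g=O_P(h_0^2)$ and $\hat g'-g'=o_P(1)$, while $g'\neq0$. So, with probability tending to one, $\hat g$ crosses the level $c$ exactly once near each endpoint, at a distance $O_P(h_0^2)$ from it, and nowhere else. Outside an event of arbitrarily small probability, we may therefore assume that $\hat J\in\mathcal J_n(M)$ for a large $M$.

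\textbf{Step 2: the size of $Q_n$.} The function $\rho$ is bounded, and vanishes on $A_\tau$ farther than $h$ from the ends. Since $\lambda(v)=\int K_h(u-v)\,d\chi(u)$, we have $\int|\lambda|=O(1)$ and $\lambda=O(1/(h\vee\eta_n))$. With Lemma~\ref{grad}, this gives
\begin{equation}\label{zeta}
F\zeta=0,\qquad \zeta=O(h^{-1}),\qquad F|\zeta|=O(h),\qquad \|\zeta\|_2^2=O\big(h/(h\vee\eta_n)\big).
\end{equation}
By Lemma~\ref{dev}, $Q_n=O_P(\sqrt{\log n})$ in both cases, and $Q_n=o_P(1)$ for smoothed trimming.

\textbf{Step 3: the score equation.} By Assumption~\ref{tuning}(iii), $\hat\theta$ maximizes $L_n(\cdot\,;\hat h,\hat\tau,\hat J)$. The Main Lemma is uniform, so it applies at $(\hat h,\hat\tau,\hat J)$. By (c) and Lemma~\ref{oracle},
\[
n^{1/2}S_n(\hat J)=W_{n,\tau^*}+Q_n+o_P(1).
\]
Also $V_{\hat\tau}(\hat J)\to V_{\tau^*}$ by (\ref{close}). Now (\ref{taylor}) gives $\hat\theta-\theta_0=O_P(\eps)$, so $\hat\theta$ is interior to $\Theta_n$ with probability tending to one. Then, by (a),
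\[
0=S_n(\hat J)-\big(V_{\tau^*}+o_P(1)\big)(\hat\theta-\theta_0).
\]
This is (\ref{expansion}). The central limit theorem for $W_{n,\tau^*}$ completes the proof.
\end{proof}

\section{Example: the effect of sharp trimming}\label{example}

\begin{proposition}\label{counter}
There is a model with $d=2$, satisfying the assumptions above and Assumptions 1--7 of BL, in which sharp trimming gives
\[
n^{1/2}(\hat\theta-\theta_0)\Longrightarrow\mathcal N\big(0,(\Delta_{\tau^*}+\Gamma)/V_{\tau^*}^2\big)\quad\text{with }\Gamma>0 .
\]
\end{proposition}

\begin{proof}
Let $X$ be uniform on the unit disc and $\theta_0=(1,0)^\top$. Let $Y-U$ and $C$ be standard normal, independent of each other and of $X$. Take $\Theta=\{1\}\times[-1,1]$, $B=\{|x|\le1/2\}$ and $c=1/4$. Use the single truncation set $[0,1]$ and the single bandwidth $h=h_0=n^{-1/7}$, and let $\Theta_n$ be the ball of radius $h$ about $\theta_n$. Let
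\[
K(t)=(c_0-c_1t^2)(1-4t^2)_+^3,
\]
with $c_0,c_1>0$ chosen to give mass one and second moment zero. On $[0,1/2]$, $\Phi$ first rises from $1/2$ and then falls to $1$, so Assumption~\ref{kernel} holds.

If $\varphi$ is the standard normal density, the density of $Y$ given $\theta^\top X=v$ is
\[
\frac12\int_{-1}^1\varphi\Big(y-\frac v{|\theta|^2}-\sigma t\Big)dt,\qquad
\sigma^2=\frac{\theta_2^2}{|\theta|^2}\Big(1-\frac{v^2}{|\theta|^2}\Big).
\]
It is positive and analytic in $\sigma^2$, hence smooth in $(\theta,v,y)$ up to the boundary of the support. Together with $g_\theta(v)=2(\pi|\theta|)^{-1}(1-v^2/|\theta|^2)_+^{1/2}$, this gives the regularity assumptions of both papers. The difference $F(J_B\log f_{\theta_0})-F(J_B\log f_\theta)$ is an average of Kullback--Leibler divergences. It vanishes only if the truncated law of $Y$ given $X=x$ is a function of $\theta^\top x$ on $B$, which forces $\theta=\theta_0$. Finally, $s\ne0$ almost everywhere, so Assumption~\ref{ident} holds.

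Here $I=(-u_0,u_0)$ with $0<u_0<1$, and $E[\xi^2\mid U=u,Y]=(1-u^2)/3$. Moreover $\lambda(v)=K_h(v+u_0)-K_h(v-u_0)$. For large $n$, $\rho(y)=\rho_0(\min(y,1-y)/h)$, where
\[
\rho_0(v)=\int_0^\infty\frac{K(t-v)}{\Phi(t)}\,dt-1 .
\]
This function is continuous and vanishes for $v\ge1$. Since $K=\Phi'$, we have $\rho_0(0)=\log2-1\ne0$. Rescaling by $h$ at the four corners of $I\times[0,1]$ gives
\[
F\Big(\frac{\zeta^2}{1-G(y)}\Big)\longrightarrow
\Gamma=\frac{1-u_0^2}3\int K^2\int_0^1\rho_0^2\;\sum_{u=\pm u_0}\sum_{y=0,1}\frac{p(u,y)}{1-G(y)}>0 .
\]
By (\ref{zeta}) and (\ref{km}) below, $Q_n=n^{1/2}\tilde F\zeta+O_P(h)$, which is $O_P(1)$. The variable $n\tilde F(J_0s+\zeta)$ is a sum of $n$ centred i.i.d.\ terms of size $O(h^{-1})=o(n^{1/2})$. Their variance tends to $\Delta_{\tau^*}+\Gamma$, because the cross term is $O(F|\zeta|)=O(h)$. Lindeberg's theorem and (\ref{expansion}) give the result.
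\end{proof}

\section{Proof of Main Lemma}\label{proof}

For large $n$, we have $g_\theta(\theta^\top x)\ge3c/4$ whenever $J(x)\neq0$, for all $J$ and $\theta$ in the statement. So Lemma~\ref{ker} applies. We write $e_k(y)$ for the indicator that $y$ lies within $kh$ of an end of $A_\tau$.

By Lemma~\ref{ker}(c), the uniform continuity of $\nabla^2\log f$ and Lemma~\ref{dev}, the Hessian equals $F(J\nabla^2\log f_{\theta_0}^\tau)+o_P(1)$. Since $\int_{A_\tau}\nabla^2f\,dy=0$, this proves (a). From now on everything is evaluated at $\theta_0$.

\textbf{Step 1: linearization.} Put $r_j=\hat q_j/\bar q_j-1$. By Lemma~\ref{ker}, $r_j=O_P(\eps h^{-1})$ and $\nabla r_j=O_P(\eps h^{-2})$. Hence $\nabla\log(1+r_j)=\nabla r_j+O_P(\eps^2h^{-3})$, and by (\ref{rates})
\[
\nabla\log\hat f(w)=\bar s(w)+\int T(w,\tilde w)\,d\nu(\tilde w)+o_P(n^{-1/2}),
\]
where $T=\nabla(k_1/\bar q_1-k_0/\bar q_0)$. Explicitly,
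\begin{equation}\label{T}
T(w,\tilde w)=\sum_{j=0,1}(-1)^{1-j}\frac{K_h(y-\tilde y)^j}{\bar q_j(w)}
\Big\{(x-\tilde x)K_h'(u-\tilde u)-K_h(u-\tilde u)\nabla\log\bar q_j(w)\Big\}.
\end{equation}
Put $T_J(\tilde w)=\int J(x)T(w,\tilde w)\,dF(w)$. Multiplying by $J$ and integrating against $\hat F=F+\nu$, we get
\[
S_n(J)=\Lambda(J)+\iint JT\,d\nu\,d\nu+o_P(n^{-1/2}),\qquad
\Lambda(J)=F(J\bar s)+\nu(J\bar s+T_J).
\]

\textbf{Step 2: the double integral.} By (\ref{T}), each coordinate of $JT$ is a sum of six terms of the form $\phi(w)\psi(\tilde w)N(u-\tilde u,y-\tilde y)$. Here $\phi$ and $\psi$ are uniformly bounded, and $N(u,y)=K_h^{(l)}(u)K_h(y)^j$ with $l,j\in\{0,1\}$.

Since $K''$ has bounded variation, the Fourier transform of $K$ is $O((1+|t|)^{-3})$. Writing $\mathrm e_\omega=\exp(i\omega_1u+i\omega_2y)$, we therefore have $N=\int\mathrm e_\omega\,d\mu(\omega)$ for a complex measure $\mu$, carried by the first axis if $j=0$. Its total variation is $O(h^{-3})$, of which $O(h^{-4}n^{-2})$ lies outside the square $[-n^2,n^2]^2$. By Fubini's theorem, the double integral of our term is
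\[
\int\nu(\phi\,\mathrm e_\omega)\,\nu(\psi\,\mathrm e_{-\omega})\,d\mu(\omega).
\]
Both factors are bounded, and by Lemma~\ref{dev} they are uniformly $O_P(\eps)$ on the square. So the integral is $O_P(\eps^2h^{-3})$, and
\[
S_n(J)=\Lambda(J)+o_P(n^{-1/2}).
\]

\textbf{Step 3: changing the trimming.} Let $D$ be $J_B$ or $J-J_n$, and put $|D|_1=E|D(X)|$. We have $F(Ds)=0$, because $\int_{A_\tau}\nabla f\,dy=0$. Lemma~\ref{ker}(d) gives $\int_{A_\tau}|\bar s-s|\,dy=O(h^2)$, and (\ref{T}) gives $\int_{A_\tau}|T|\,dy=O(h^{-2})\one_{|u-\tilde u|\le h}$. Consequently
\[
F(D\bar s)=O(h^2|D|_1),\qquad T_D=O\big(h^{-1}\wedge h^{-2}|D|_1\big),\qquad F|T_D|=O(h^{-1}|D|_1).
\]
For $D=J_B$, Lemma~\ref{dev} yields $\Lambda(J_B)=O_P(h^2+\eps/h)=O_P(h^2)$, which is (b).

For $D=J-J_n$ we have $|D|_1=O(h^2)$ by (\ref{close}). So $D\bar s+T_D$ is bounded and has squared norm $O(h)$. As $\Lambda$ is linear, Lemma~\ref{dev} yields
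\[
\Lambda(J)-\Lambda(J_n)=O_P(h^4+\eps h^{1/2})=o_P(n^{-1/2}).
\]

\textbf{Step 4: trimming by the true index.} Since $J_n=\chi(u)$, Lemma~\ref{ker}(d) gives $F(J_n\bar s)=O(h^4)$. To compute $T_{J_n}$, first average (\ref{T}) over $x$ given $(u,y)$. The $\bar q_j$ are unaffected, $x$ becomes $m(u)$, and $\nabla\log\bar q_j$ becomes $-m'(u)+O(h)$, by Lemmas~\ref{grad} and \ref{ker}(b). Thus
\[
T_{J_n}(\tilde w)=\int\chi(u)\Big\{(m(u)-\tilde x)K_h'(u-\tilde u)+m'(u)K_h(u-\tilde u)\Big\}R(u,\tilde y)\,du+O(h),
\]
where, again by Lemma~\ref{ker}(b),
\[
R(u,\tilde y)=\int_{A_\tau}K_h(y-\tilde y)\frac{q_1}{\bar q_1}\,dy-\frac{q_0}{\bar q_0}
=\rho(\tilde y)+O\big(h^2+he_2(\tilde y)\big).
\]
The expression in braces is $-\tilde\xi K_h'(u-\tilde u)$ plus a function of bounded $L^1(du)$ norm. Since $\int|K_h'|=O(h^{-1})$ and $\rho=O(e_2)$, it follows that
\[
T_{J_n}=\zeta+O(h+e_2).
\]
By (\ref{close}) and Lemma~\ref{ker}(d), the function $J_n\bar s+T_{J_n}-J_0s-\zeta$ is therefore bounded, with squared norm $O(h+\eta_n)$. Lemma~\ref{dev} gives $\Lambda(J_n)=\nu(J_0s+\zeta)+o_P(n^{-1/2})$. As $F(J_0s+\zeta)=0$, this proves (c).\qed

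\section{Conclusion}

One deviation bound controls the kernel estimators, the estimated trimming, and the linear and quadratic remainders of the score. Estimating the censoring distribution has no first-order effect. Estimating the conditional density has one only where a jump of the trimming function meets an end of the truncation interval. The smoothing in (\ref{trim}) removes this effect and gives the limit law announced by Bouaziz and Lopez.

\section{Appendix}\label{appendix}

\subsection{Kaplan--Meier integrals}

We use two classical facts, valid under Assumption~\ref{censor} when $P(Z>\tau_0)>0$. First, the $\delta_iW_{in}$ are the jumps of the Kaplan--Meier estimator of the law of $Y$ (Satten and Datta, 2001), so $\hat F$ has mass at most one. Second, $\sup_{t\le\tau_0}|\hat G(t)-G(t)|=O_P(n^{-1/2})$ (Gill, 1980, 1983). Hence
\begin{equation}\label{km}
\max_{i:\,Z_i\le\tau_0}|W_{in}/W_i^*-1|=O_P(n^{-1/2}).
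\end{equation}

Call a class of functions, depending on $n$, \emph{polynomial} if it is bounded by $n^{O(1)}$ and, for each fixed $r$, is covered by $n^{O(1)}$ brackets $[\phi^-,\phi^+]$ with $E(\phi^+-\phi^-)(X,Y)\le n^{-r}$. Sums, products and absolute values preserve this property. There are three basic examples.
\begin{itemize}
\item The indicators of the $A_\tau$. Use quantiles of $Y$.
\item Families with a fixed number of parameters of size $n^{O(1)}$, which are Lipschitz in these parameters for the supremum norm, with constant $n^{O(1)}$. Use a grid.
\item The functions $\Psi((\theta^\top x-v)/h)$, with $\Psi$ of bounded variation and $v$ bounded. Reduce to monotone $\Psi$, use a grid, and shift the argument by $\pm n^{-r}$. The brackets have length $O(n^{-r})$ because $g_\theta$ is bounded. Averaging such brackets over $t$ covers $\mathcal J_n(M)$.
\end{itemize}
Every class used in this paper is built from these examples. The third covers $K''$ and the trimming functions. All other factors, including $\mathrm e_\omega$, $\bar s$, $\zeta$ and the integrals $T_J$, fall under the second, after replacing $y$ by $y\wedge\tau$ where necessary. Vector and complex functions are treated componentwise.

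\begin{lemma}\label{dev}
Uniformly over a polynomial class bounded by $M_n\ge1$,
\[
\nu\phi=O_P\big(\eps\|\phi\|_2+\eps^2M_n\big).
\]
The same holds for the centred empirical measure of the $X_i$, with $\|\phi\|_2^2=E\phi(X)^2$.
\end{lemma}

\begin{proof}
Absorb $\one_{A_\tau}$ into $\phi$ and rescale so that $M_n=1$. Take brackets of length $1/n$, bounded by one. By Assumption~\ref{censor}, $\tilde F\phi$ is an average of bounded i.i.d.\ variables with mean $F\phi$ and variance $O(\|\phi\|_2^2)$. Bernstein's inequality and a union bound give
\[
(\tilde F-F)\phi^\pm=O_P(\eps\|\phi^\pm\|_2+\eps^2)
\]
simultaneously for all brackets. For $\phi$ in a bracket, $\|\phi^\pm\|_2\le\|\phi\|_2+(2/n)^{1/2}$ and
\[
(\tilde F-F)\phi^--1/n\le(\tilde F-F)\phi\le(\tilde F-F)\phi^++1/n .
\]
This proves the bound for $\tilde F-F$, and likewise for the empirical measure. Applied to $|\phi|$, it gives $\tilde F|\phi|=O_P(\|\phi\|_2+\eps^2)$. Finally, $|(\hat F-\tilde F)\phi|\le O_P(n^{-1/2})\tilde F|\phi|$ by (\ref{km}).
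\end{proof}

\subsection{The gradient of $f$}

The following formula is classical (compare Proposition~5 of BL). We include its proof.

\begin{lemma}\label{grad}
We have $E[\xi\mid U,Y]=0$. On $\{g>c/2\}$ the function $m$ has a $C^1$ version, and at $\theta_0$
\[
\nabla q_j=\xi\,\partial_uq_j-m'(u)q_j,\qquad s=\xi\,\partial_u\log f .
\]
\end{lemma}

\begin{proof}
The model says that $X$ and $Y$ are independent given $U$, which gives the first claim. For a smooth test function $\phi$, the gradient of $E\phi(\theta^\top X,Y)$ at $\theta_0$ is thus $E[m(U)\partial_u\phi(U,Y)]$. This means that $\partial_\theta p_\theta|_{\theta_0}=-\partial_u(mp)$ in the sense of distributions. The left side is continuous and $p$ is positive and $C^1$, so $m$ has a $C^1$ version. The chain rule gives $\nabla q_1=x\,\partial_up-\partial_u(mp)$, which is the formula for $j=1$. Integrate in $y$ for $j=0$, and subtract the logarithmic derivatives.
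\end{proof}

\begin{lemma}\label{oracle}
If $\hat\tau\to\tau^*$ in probability, then $n^{1/2}\hat F(J_0s)$, evaluated at $\hat\tau$, equals $W_{n,\tau^*}+o_P(1)$.
\end{lemma}

\begin{proof}
Let $\mathcal G$ be generated by the $(U_i,Z_i,\delta_i)$, $i\le n$. The weights $W_{in}$ are $\mathcal G$-measurable. For bounded $\phi$, Assumption~\ref{censor} and Lemma~\ref{grad} give
\[
E[\delta\xi\phi(U,Z)]=E[(1-G(Y-))\,\xi\,\phi(U,Y)]=0 .
\]
So, given $\mathcal G$, the $\delta_i\xi_i$ are independent, bounded and centred. Order them by $Z_i$. For $\mathcal G$-measurable coefficients $c_i$, Doob's $L^2$ inequality gives
\begin{equation}\label{doob}
E\Big[\sup_t\Big|\sum_{Z_i\le t}c_i\delta_i\xi_i\Big|\;\Big|\;\mathcal G\Big]=O(1)\Big(\sum_i\delta_ic_i^2\Big)^{1/2}.
\end{equation}
Write $J_0s=\xi a_\tau(u,y)$ with $a_\tau=\one_I\,\partial_u\log(q_1/q_0)$. Both $a_\tau$ and $\partial_\tau a_\tau$ are bounded for $y\in A_{\tau_0}$. Fix $\gamma>0$. Uniformly over $|\tau-\tau^*|\le\gamma$, we pass from
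\[
n^{1/2}\sum_iW_{in}\,a_\tau(U_i,Z_i)\one_{Z_i\in A_\tau}\,\delta_i\xi_i
\]
to $W_{n,\tau^*}$ by three replacements, each bounded by (\ref{doob}).

Replacing $a_\tau$ by $a_{\tau^*}$ costs $O_P(\gamma)$: write the difference as $\int_{\tau^*}^\tau\partial_va_v\,dv$ and apply (\ref{doob}) for each $v$. Replacing $A_\tau$ by $A_{\tau^*}$ costs $O_P(\gamma^{1/2})$, since only $O_P(n\gamma)$ uncensored points have $U_i\in I$ and $Z_i\in A_{\tau_0}\cap[\tau^*-\gamma,\tau^*+\gamma]$. Replacing $W_{in}$ by $W_i^*$ costs $O_P(n^{-1/2})$, by (\ref{km}). The constants do not depend on $\gamma$. Let $n\to\infty$ and then $\gamma\to0$.
\end{proof}

\subsection{Convergence properties of $\hat f$}

Recall that $e_1(y)$ indicates that $y$ is within $h$ of an end of $A_\tau$.

\begin{lemma}\label{ker}
Uniformly over $y\in A_\tau$ and over $(\theta,x)$ with $g_\theta(\theta^\top x)\ge3c/4$, for $l=0,1,2$:
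\begin{enumerate}
\item[\textup{(a)}] $\nabla^l(\hat q_j-\bar q_j)=O_P(\eps h^{-1-l})$;
\item[\textup{(b)}] $\nabla^l\bar q_0=\nabla^lq_0+O(h^2)$ and $\nabla^l\bar q_1=\kappa\nabla^lq_1+O(h^2+he_1)$;
\item[\textup{(c)}] $\nabla^l\log\hat f=\nabla^l\log(\kappa f)+o_P(1)$;
\item[\textup{(d)}] $\bar s=s+O(h^2+he_1)$ and $E[\bar s\mid U,Y]=O(h^4)$.
\end{enumerate}
\end{lemma}

\begin{proof}
The functions $\nabla^lk_j(w,\cdot)$ are $O(h^{-2-l})$ and have $L^2(F)$ norm $O(h^{-1-l})$. So (a) follows from Lemma~\ref{dev}. Next,
\begin{equation}\label{mean}
\bar q_j(w)=\int_{A_\tau}K_h(y-z)^j\int K(t)\,p_\theta(\theta^\top x-ht,z)\,dt\,dz .
\end{equation}
Differentiate under the integrals and expand to first order in $ht$ and, if $j=1$, in $z-y$. The first linear term integrates to zero, and so does the second when $e_1(y)=0$. This proves (b). Since $q_0$, $q_1$ and $\kappa$ are bounded away from zero, (a), (b) and (\ref{rates}) give (c) and the first half of (d).

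As $K$ has order four, the inner integral in (\ref{mean}) and its gradient differ from $q_1(x,z)$ and its gradient by $O(h^4)$. Hence, at $\theta_0$,
\[
\bar s(w)=\frac{\int_{A_\tau}K_h(y-z)\nabla f(x,z)\,dz}{\int_{A_\tau}K_h(y-z)f(x,z)\,dz}+O(h^4).
\]
By Lemma~\ref{grad}, the ratio is $\xi$ times a function of $(u,y)$, so it is centred given $(U,Y)$.
\end{proof}

\subsection{The selected bandwidth}

The last result is not used in the proof of Theorem~\ref{normal}. It verifies Assumption~\ref{tuning}(iii) for the trimmed form of (\ref{cv}),
\[
\mathrm{CV}(h)=\hat F\Big(J_B\Big\{\int_{A_\tau}\hat f(x,z)^2dz-2\hat f\Big\}\Big).
\]

\begin{proposition}\label{band}
Under Assumptions \ref{kernel}, \ref{tuning}(ii) and \ref{censor}--\ref{smooth}, with probability tending to one, $\mathrm{CV}$ is strictly increasing on $[an^{-\alpha},bn^{-\alpha}]$ for all $\theta\in\Theta_n$ and all $\tau$. It then selects $\min\mathcal H_n$.
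\end{proposition}

\begin{proof}
Let $\mathcal D=h\,\partial/\partial h$. The functions $\mathcal Dk_j$ obey the same bounds as $k_j$. So, as in Lemma~\ref{ker}(a), both $\hat f-\bar f$ and $\mathcal D(\hat f-\bar f)$ are $O_P(\eps/h)=o_P(h)$. Freezing $p_\theta$ on the support of the kernels gives $\bar f=\kappa f+O(h)$ and $\mathcal D\bar f=f\,\mathcal D\kappa+O(h)$, where $\kappa-1$ and $\mathcal D\kappa$ are $O(e_1)$. In particular $\int_{A_\tau}|\mathcal D\bar f|\,dz=O(h)$. Put $f_0=f^\tau_{\theta_0}$, and note that $f-f_0=o_P(1)$ on $\Theta_n$. Replacing $\hat F$ by $F$ through Lemma~\ref{dev}, we obtain
\begin{align*}
\mathcal D\,\mathrm{CV}&=2F\Big(J_B\int_{A_\tau}(\bar f-f_0)\,\mathcal D\bar f\,dz\Big)+o_P(h)
=F\Big(J_B\int_{A_\tau}f_0^2\,\mathcal D\big[(\kappa-1)^2\big]dz\Big)+o_P(h)\\
&=h\,F\Big(J_B\Big\{f_0(x,\tau_-)^2\int_0^\infty(1-\Phi)^2+f_0(x,\tau)^2\int_{-\infty}^0\Phi^2\Big\}\Big)+o_P(h).
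\end{align*}
Since $\Phi$ is continuous, the two integrals cannot both vanish. So the coefficient of $h$ is bounded away from zero.
\end{proof}

\begin{thebibliography}{99}\small

\bibitem{BLref} Bouaziz, O. and Lopez, O. (2010). Conditional density estimation in a censored single-index regression model. \emph{Bernoulli} 16, 514--542. arXiv:0807.3899 (2008).

\bibitem{Cox} Cox, D. R. (1972). Regression models and life-tables. \emph{J. Roy. Statist. Soc. B} 34, 187--220.

\bibitem{DHH} Delecroix, M., H\"ardle, W. and Hristache, M. (2003). Efficient estimation in conditional single-index regression. \emph{J. Multivariate Anal.} 86, 213--226.

\bibitem{DHP} Delecroix, M., Hristache, M. and Patilea, V. (2006). On semiparametric $M$-estimation in single-index regression. \emph{J. Statist. Plann. Inference} 136, 730--769.

\bibitem{EM} Einmahl, U. and Mason, D. M. (2005). Uniform in bandwidth consistency of kernel-type function estimators. \emph{Ann. Statist.} 33, 1380--1403.

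\bibitem{G80} Gill, R. D. (1980). \emph{Censoring and Stochastic Integrals}. Mathematical Centre Tracts 124, Amsterdam.

\bibitem{G83} Gill, R. D. (1983). Large sample behaviour of the product-limit estimator on the whole line. \emph{Ann. Statist.} 11, 49--58.

\bibitem{KS} Klein, R. W. and Spady, R. H. (1993). An efficient semiparametric estimator for binary response models. \emph{Econometrica} 61, 387--421.

\bibitem{LPV} Lopez, O., Patilea, V. and Van Keilegom, I. (2013). Single index regression models in the presence of censoring depending on the covariates. \emph{Bernoulli} 19, 721--747.

\bibitem{NM} Newey, W. K. and McFadden, D. (1994). Large sample estimation and hypothesis testing. In \emph{Handbook of Econometrics} IV, 2111--2245. North-Holland.

\bibitem{SD} Satten, G. A. and Datta, S. (2001). The Kaplan--Meier estimator as an inverse-probability-of-censoring weighted average. \emph{Amer. Statist.} 55, 207--210.

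\bibitem{SHW} Shen, Y., Han, F. and Witten, D. (2020). Exponential inequalities for dependent V-statistics via random Fourier features. arXiv:2001.01297.

\bibitem{SKC} Strzalkowska-Kominiak, E. and Cao, R. (2013). Maximum likelihood estimation for conditional distribution single-index models under censoring. \emph{J. Multivariate Anal.} 114, 74--98.

\bibitem{St} Stute, W. (1993). Consistent estimation under random censorship when covariables are present. \emph{J. Multivariate Anal.} 45, 89--103.

\bibitem{Xu} Xu, J., Jia, Y., Chen, Y. and Chen, X. (2026). Finite-smoothing efficiency and inference in single-index models. arXiv:2611.22384.

\end{thebibliography}

\end{document}
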